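# Inverse regression for ridge recovery without moment expansions

Claude

*Autonomous unpublished manuscript*

### A short proof that SIR and SAVE converge

**Abstract.** Sliced inverse regression (SIR) and sliced average variance estimation (SAVE) look for the few input directions on which a computer model depends. Glaws, Constantine and Cook justified their use for deterministic functions: dimension reduction subspaces are ridge subspaces, they contain the column spaces of the SIR and SAVE matrices, and the sampled eigenvalues and eigenspaces converge at the Monte Carlo rate. We give short, complete proofs of all these statements. The main simplification is in the convergence theorem. One deterministic inequality bounds the error of either method linearly by the errors of a few ordinary averages. The mean-square rate then follows from the variance of a sample mean. Examples show that the moment conditions we use, which are implicit in the original theorems, cannot be dropped.

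## 1 Introduction and related literature

An expensive simulation with many inputs is easier to study when its output depends on only a few linear combinations of them. The model is then a *ridge function*, $f(\mathbf x)=g(\mathbf A^\top\mathbf x)$ (Pinkus, 2015), and finding the column space of $\mathbf A$ from evaluations of $f$ is called *ridge recovery*. The corresponding problem for noisy data is *sufficient dimension reduction* (Cook, 1998). Two of its standard methods are SIR (Li, 1991) and SAVE (Cook and Weisberg, 1991). Glaws, Constantine and Cook (2017), hereafter GCC, connected the two problems and analyzed both methods as Monte Carlo schemes.

Root-$N$ consistency of these methods is classical; see Li (1991) for SIR and Li and Zhu (2007, Theorem 2.3) for SAVE. Such limit theorems do not bound the mean-square error, because they ignore rare samples with very large points or nearly empty slices. The closest earlier proof of the mean-square bound is GCC's own, given in their companion preprint (Glaws et al., 2018). It computes the bias and variance of each matrix entry by expanding products of averages into sums over multi-indices. SIR already requires six indices, and a counting lemma (their Lemma 3.1) controls the terms with a repeated index.

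### 1.1 Main results and discussion

GCC's main result is a chain of three claims, and we prove each of them.

| Claim | GCC | This paper |
|---|---|---|
| Conditional independence is ridge structure | Theorem 2 | Theorem 1 |
| The SIR and SAVE subspaces lie in the ridge subspace | Theorems 3, 6 | Theorem 2 |
| Eigenvalues and subspaces converge | Theorems 4, 5, 7, 8 | Theorem 3 |

Our contribution is the proof of the third claim. Each slice's term in the estimator is a rational function of ordinary averages, so it is Lipschitz when those averages are near their means. When they are not, Cauchy–Schwarz bounds the whole term by one more ordinary average. This treats SIR and SAVE together. It needs no expansion, index counting, bias calculation or conditioning on slice counts.

Splitting into a near case and a far case is the classical delta method for moments (Cramér, 1946, Section 27.7; Oehlert, 1992). What we add is the linear bound in the far case, which removes the need for higher moments of averages.

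We claim no new idea for the first two claims. Theorem 1 rests on the standard fact that a variable conditionally independent of itself is determined by the conditioning variable (see Kallenberg, 2002, Chapter 6). Theorem 2 goes back to Li (1991) and Cook and Weisberg (1991). We prove it by a reflection, a device also used by Li, Zha and Chiaromonte (2005). The passage from matrices to subspaces is the argument of Davis and Kahan (1970), with the population gap as in Yu et al. (2015).

### 1.2 Practical considerations and scope

As in GCC's analysis, the slices are fixed before sampling and the standardization of the inputs is known. Constants may depend on the function, the input measure and the slices.

GCC state their convergence theorems without moment conditions. We state the conditions explicitly. Our eigenvalue theorem covers exactly the input measures for which its conclusion is true (Example 1). The subspace theorem needs nothing beyond standardization for SIR. For SAVE it uses fourth moments and can fail without them (Example 2). Gaussian and bounded inputs satisfy all of these moment conditions.

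### 1.3 Paper outline

Sections 2 and 3 fix the definitions. Section 4 states the results, Section 5 examines their hypotheses, and Section 6 concludes. The proofs are collected in the supplemental material after the references.

## 2 Sufficient dimension reduction

Let $\mathbf x\in\mathbb R^m$ and $y\in\mathbb R$ be random, let $\mathbf A\in\mathbb R^{m\times n}$, and put $\mathbf s=\mathbf A^\top\mathbf x$. We write $y\perp\!\!\!\perp\mathbf x\mid\mathbf A^\top\mathbf x$ if

$$
\mathbb E[\varphi(y)\psi(\mathbf x)\mid\mathbf s]=\mathbb E[\varphi(y)\mid\mathbf s]\;\mathbb E[\psi(\mathbf x)\mid\mathbf s]\tag{1}
$$

for all bounded Borel functions $\varphi,\psi$. In that case $\operatorname{colspan}(\mathbf A)$ is a *dimension reduction subspace* (DRS). A DRS contained in every DRS is the *central subspace*. Equalities between random variables are understood almost surely.

Except in Theorem 1, we assume that $\mathbf x$ is *standardized*: $\mathbb E[\mathbf x]=\mathbf 0$ and $\operatorname{Cov}[\mathbf x]=\mathbf I$.

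Fix a partition of $\mathbb R$ into intervals $J_1,\dots,J_R$ with $\omega_r=\mathbb P(y\in J_r)>0$, and let $h(y)=r$ on $J_r$. GCC end the two outer intervals at the extreme observed outputs, which assigns the data to slices in the same way. Let $\boldsymbol\mu_r$ and $\boldsymbol\Sigma_r$ be the mean and covariance of $\mathbf x$ given $y\in J_r$.

For data $(\mathbf x_i,y_i)$, $i=1,\dots,N$, put $\mathcal I_r=\{i:y_i\in J_r\}$, $N_r=|\mathcal I_r|$ and $N_{r_{\min}}=\min_r N_r$.

### 2.1 Sliced inverse regression

With $\hat{\boldsymbol\mu}_r=N_r^{-1}\sum_{i\in\mathcal I_r}\mathbf x_i$, the unsliced, sliced and sampled matrices are

$$
\mathbf C_{\rm IR}=\operatorname{Cov}\big[\mathbb E[\mathbf x\mid y]\big],\qquad
\mathbf C_{\rm SIR}=\sum_r\omega_r\,\boldsymbol\mu_r\boldsymbol\mu_r^\top,\qquad
\hat{\mathbf C}_{\rm SIR}=\sum_r\frac{N_r}{N}\,\hat{\boldsymbol\mu}_r\hat{\boldsymbol\mu}_r^\top .
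$$

### 2.2 Sliced average variance estimation

With $\hat{\boldsymbol\Sigma}_r=(N_r-1)^{-1}\sum_{i\in\mathcal I_r}(\mathbf x_i-\hat{\boldsymbol\mu}_r)(\mathbf x_i-\hat{\boldsymbol\mu}_r)^\top$, they are

$$
\mathbf C_{\rm AVE}=\mathbb E\big[(\mathbf I-\operatorname{Cov}[\mathbf x\mid y])^2\big],\qquad
\mathbf C_{\rm SAVE}=\sum_r\omega_r(\mathbf I-\boldsymbol\Sigma_r)^2,\qquad
\hat{\mathbf C}_{\rm SAVE}=\sum_r\frac{N_r}{N}(\mathbf I-\hat{\boldsymbol\Sigma}_r)^2 .
$$

Statements about $\mathbf C_{\rm AVE}$ presuppose that this expectation exists. To define both estimators for every sample, we let an empty slice contribute zero and set $\hat{\boldsymbol\Sigma}_r=\mathbf 0$ when $N_r=1$. The proofs are unchanged if one-point slices are discarded instead.

## 3 Ridge functions

From now on $y=f(\mathbf x)$ and $y_i=f(\mathbf x_i)$, where $f:\mathbb R^m\to\mathbb R$ is Borel and $\mathbf x$ has law $\pi_{\mathbf x}$. We call $\operatorname{colspan}(\mathbf A)$ a *ridge subspace* if $y=g(\mathbf A^\top\mathbf x)$ almost surely for some Borel $g$. The exceptional null set is unavoidable, since changing $f$ on a $\pi_{\mathbf x}$-null set does not affect (1).

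GCC make the standing assumption, in their Section 3, that the coordinates of $\mathbf x$ are independent. We use it only in Theorem 2(b).

## 4 Inverse regression as ridge recovery

**Theorem 1.** *Let $\mathbf x$ have any law, let $y=f(\mathbf x)$, and let $\mathbf A\in\mathbb R^{m\times n}$. Then $y\perp\!\!\!\perp\mathbf x\mid\mathbf A^\top\mathbf x$ if and only if $y=g(\mathbf A^\top\mathbf x)$ almost surely for some Borel $g:\mathbb R^n\to\mathbb R$.*

Thus the central subspace, when it exists, is the smallest ridge subspace.

### 4.1 The population matrices

**Theorem 2.** *Let $\mathbf x$ be standardized with an elliptically symmetric density, and let $\mathcal S$ be any DRS, for instance the central subspace.*

*(a) The column spaces of $\mathbf C_{\rm IR}$ and $\mathbf C_{\rm SIR}$ lie in $\mathcal S$.*

*(b) If the coordinates of $\mathbf x$ are independent, so do those of $\mathbf C_{\rm AVE}$ and $\mathbf C_{\rm SAVE}$.*

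In particular, these matrices have rank at most $\dim\mathcal S$.

### 4.2 The sampled matrices

Let $(\mathbf C,\hat{\mathbf C},d)$ stand for $(\mathbf C_{\rm SIR},\hat{\mathbf C}_{\rm SIR},1)$ or $(\mathbf C_{\rm SAVE},\hat{\mathbf C}_{\rm SAVE},2)$. Write $\mathbf C_r$ and $\hat{\mathbf C}_r$ for the $r$th summands, including their weights.

Fix $r$, let $\chi$ be the indicator of $f(\mathbf x)\in J_r$, and define the following functions of $\mathbf x$:

$$
\mathbf z=\begin{cases}\chi\cdot(1,\mathbf x)&\text{for SIR},\\ \chi\cdot(1,\mathbf x,\mathbf x\mathbf x^\top)&\text{for SAVE},\end{cases}
\qquad\quad v=\chi\cdot\big(1+4\|\mathbf x\|^{2d}\big).
$$

We regard $\mathbf z$ as one long vector. The Euclidean norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. A bar denotes the average over all $N$ points, as in $\bar v=N^{-1}\sum_{i=1}^N v(\mathbf x_i)$.

**Lemma 1.** *Suppose $\mathbb E\|\mathbf x\|^{2d}<\infty$. There is a constant $L$ such that, for every $N\ge1$ and all points $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^m$,*

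$$
\|\hat{\mathbf C}_r-\mathbf C_r\|_2\;\le\;L\varepsilon+|\bar v-\mathbb Ev|\;\mathbf 1\{\varepsilon>\omega_r/2\},
\qquad\text{where}\quad\varepsilon=\|\bar{\mathbf z}-\mathbb E\mathbf z\|+\frac1N.\tag{2}
$$

The points need not be random. For any design, the matrix error is controlled by the integration errors for $\mathbf z$ and $v$.

Let $\lambda_k(\cdot)$ denote the $k$th largest eigenvalue. For $1\le n<m$, let the columns of $\mathbf A$ and $\hat{\mathbf A}$ be $n$ leading orthonormal eigenvectors of $\mathbf C$ and $\hat{\mathbf C}$. Put

$$
\Delta_n=\lambda_n(\mathbf C)-\lambda_{n+1}(\mathbf C),\qquad
\operatorname{dist}(\mathbf A,\hat{\mathbf A})=\|\mathbf A\mathbf A^\top-\hat{\mathbf A}\hat{\mathbf A}^\top\|_2 .
$$

**Theorem 3.** *Draw $\mathbf x_1,\dots,\mathbf x_N$ independently from $\pi_{\mathbf x}$.*

*(a) If $\mathbb E\|\mathbf x\|^{4d}<\infty$, there is a constant $K$ such that, for all $N\ge1$ and $k=1,\dots,m$,*

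$$
\mathbb E\Big[\big(\lambda_k(\mathbf C)-\lambda_k(\hat{\mathbf C})\big)^2\Big]\;\le\;\mathbb E\|\hat{\mathbf C}-\mathbf C\|_2^2\;\le\;\frac KN .
$$

*(b) If $\mathbb E\|\mathbf x\|^{2d}<\infty$ and $\Delta_n>0$, then*

$$
\operatorname{dist}(\mathbf A,\hat{\mathbf A})\;\le\;\frac{2\|\hat{\mathbf C}-\mathbf C\|_2}{\Delta_n}\;=\;\Delta_n^{-1}\,\mathcal O_p(N^{-1/2}).
$$

Since $N_{r_{\min}}\le N$ for every sample, these bounds imply GCC's rates $\mathcal O(N_{r_{\min}}^{-1})$ and $\Delta_n^{-1}\mathcal O_p(N_{r_{\min}}^{-1/2})$.

## 5 Examples

The examples show why the hypotheses are present. They are not used in the proofs of the theorems.

**Example 1 (the condition in Theorem 3(a) is necessary).** Suppose $\mathbb E\|\mathbf x\|^{4d}=\infty$ and $N\ge2$. The same moment is then infinite conditionally on some slice. With positive probability all $N$ points fall in that slice, and given this event they are independent with the conditional law.

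On this event, fix $\mathbf x_2,\dots,\mathbf x_N$ and let $\|\mathbf x_1\|\to\infty$. Then

$$
\hat{\boldsymbol\mu}_r=\mathbf x_1/N+\mathcal O(1),\qquad
\hat{\boldsymbol\Sigma}_r=\mathbf x_1\mathbf x_1^\top/N+\mathcal O(\|\mathbf x_1\|),
$$

so $\lambda_1(\hat{\mathbf C})\sim\|\mathbf x_1\|^{2d}/N^2$. Integrating first over $\mathbf x_1$ gives $\mathbb E[\lambda_1(\hat{\mathbf C})^2]=\infty$. The mean-square error of the first eigenvalue is therefore infinite for every $N\ge2$.

**Example 2 (the SAVE subspace rate can fail without fourth moments).** Let $\mathbf x=(\xi_1,\xi_2)$ have independent coordinates, where $\xi_1$ has density $\frac38\min(1,t^{-4})$ and $\xi_2$ is uniform on $[-\sqrt3,\sqrt3]$. This vector is standardized. Take

$$
f(\mathbf x)=(\xi_1+\xi_2)^2+2(\xi_1-\xi_2)^2,\qquad J_1=(-\infty,1],\qquad J_2=(1,\infty).
$$

For SAVE we have $\Delta_1>0$, but the error in the leading eigenvector has order $N^{-1/3}$, as verified in Section S.5. Since $N_{r_{\min}}/N\to\min_r\omega_r>0$, the rate $N_{r_{\min}}^{-1/2}$ fails as well.

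**Example 3 (Theorem 2(b) can fail for dependent inputs).** Let $\mathbf x=(\xi_1,\xi_2)$ be uniform on the disc of radius 2 about the origin, and let $y=\xi_1$. The density is standardized and elliptically symmetric, and the central subspace is the first axis. However,

$$
\mathbf I-\operatorname{Cov}[\mathbf x\mid y]=\operatorname{diag}\big(1,(y^2-1)/3\big),
$$

so $\mathbf C_{\rm AVE}$ has rank two. GCC's Theorem 6 therefore relies on their standing independence assumption as well as on elliptic symmetry.

## 6 Summary and conclusion

We have reproved GCC's equivalence, containment and convergence theorems. The convergence analysis of both SIR and SAVE reduces to the deterministic inequality (2) and the variance of an average. The same argument gives the mean-square rate under a moment condition that is both necessary and sufficient.

## Supplemental material

We use two textbook facts (Golub and Van Loan, 2013, Corollary 8.1.6 and Section 2.5).

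- **Weyl's inequality.** For symmetric matrices, $|\lambda_k(\hat{\mathbf C})-\lambda_k(\mathbf C)|\le\|\hat{\mathbf C}-\mathbf C\|_2$.
- **Subspace distance.** If $\mathbf A,\hat{\mathbf A}\in\mathbb R^{m\times n}$ have orthonormal columns and $[\mathbf A\ \mathbf W]$ is orthogonal, then $\operatorname{dist}(\mathbf A,\hat{\mathbf A})=\|\mathbf W^\top\hat{\mathbf A}\|_2$.

### S.1 Proof of Theorem 1

The variable $\theta=\arctan y=\arctan f(\mathbf x)$ is a bounded function of $y$ and also of $\mathbf x$. Write $\mathbb E[\theta\mid\mathbf s]=\gamma(\mathbf s)$ with $\gamma$ Borel. Using $\theta$ for both factors in (1) gives $\mathbb E[\theta^2\mid\mathbf s]=\gamma(\mathbf s)^2$, so $\mathbb E[(\theta-\gamma(\mathbf s))^2]=0$. Hence $y=g(\mathbf s)$, where $g=\tan\gamma$ on $\{|\gamma|<\pi/2\}$ and $g=0$ elsewhere.

Conversely, if $y=g(\mathbf s)$, both sides of (1) equal $\varphi(g(\mathbf s))\,\mathbb E[\psi(\mathbf x)\mid\mathbf s]$. ∎

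### S.2 Proof of Theorem 2

A standardized elliptically symmetric density depends only on $\|\mathbf x\|$. Thus $\mathbf Q\mathbf x$ has the law of $\mathbf x$ for every orthogonal $\mathbf Q$.

The four matrices are symmetric, so it suffices to show that they annihilate each unit vector $\mathbf w\perp\mathcal S$. Write $\mathbf x=\alpha\mathbf w+\mathbf x_\perp$ with $\alpha=\mathbf w^\top\mathbf x$, and let $Y$ be $y$ or $h(y)$. By Theorem 1, $Y$ is almost surely a function of $\mathbf x_\perp$.

(a) The reflection $\mathbf I-2\mathbf w\mathbf w^\top$ negates $\alpha$ and fixes $\mathbf x_\perp$. So $(\alpha,Y)$ and $(-\alpha,Y)$ have the same law, and

$$
\mathbb E[\mathbf x\mid Y]^\top\mathbf w=\mathbb E[\alpha\mid Y]=0.
$$

Hence $\mathbf C_{\rm IR}\mathbf w=\mathbf C_{\rm SIR}\mathbf w=\mathbf 0$.

(b) Take an orthogonal $\mathbf Q$ with first row $\mathbf w^\top$. The coordinates of $\mathbf Q\mathbf x$ are independent, because those of $\mathbf x$ are. So $\alpha$ is independent of $(\mathbf x_\perp,Y)$, and

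$$
\operatorname{Cov}[\mathbf x\mid Y]\,\mathbf w=\mathbb E[\alpha\mathbf x\mid Y]=\mathbb E[\alpha^2]\,\mathbf w+\mathbb E[\alpha]\,\mathbb E[\mathbf x_\perp\mid Y]=\mathbf w .
$$

Hence $\mathbf C_{\rm AVE}\mathbf w=\mathbf C_{\rm SAVE}\mathbf w=\mathbf 0$. ∎

### S.3 Proof of Lemma 1

*Near case: $\varepsilon\le\omega_r/2$.* Let $\boldsymbol\zeta$ be a vector with the same blocks as $\mathbf z$, written $(a,\mathbf u)$ or $(a,\mathbf u,\mathbf V)$. Define

$$
F(\boldsymbol\zeta,t)=\frac{\mathbf u\mathbf u^\top}{a}\quad\text{for SIR},\qquad
F(\boldsymbol\zeta,t)=a\left(\mathbf I-\frac{\mathbf V-\mathbf u\mathbf u^\top/a}{a-t}\right)^{2}\quad\text{for SAVE}.
$$

On the compact convex set $\|\boldsymbol\zeta-\mathbb E\mathbf z\|+|t|\le\omega_r/2$, the denominators $a$ and $a-t$ are at least $\omega_r/2$. So $F$ is smooth near this set and Lipschitz on it, with some constant $L_0$.

The point $(\bar{\mathbf z},1/N)$ belongs to the set. There $a-t=(N_r-1)/N$, so $N_r\ge2$. The definitions in Section 2 now read

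$$
\hat{\mathbf C}_r=F(\bar{\mathbf z},1/N),\qquad\mathbf C_r=F(\mathbb E\mathbf z,0).
$$

Therefore $\|\hat{\mathbf C}_r-\mathbf C_r\|_2\le L_0\varepsilon$.

*Far case: $\varepsilon>\omega_r/2$.* We first show that $\|\hat{\mathbf C}_r\|_2\le\bar v$. This is clear if $N_r=0$. Otherwise Cauchy–Schwarz gives

$$
\|\hat{\boldsymbol\mu}_r\|^2\le\frac1{N_r}\sum_{i\in\mathcal I_r}\|\mathbf x_i\|^2,\qquad
(\operatorname{tr}\hat{\boldsymbol\Sigma}_r)^2\le\Big(\frac2{N_r}\sum_{i\in\mathcal I_r}\|\mathbf x_i\|^2\Big)^2\le\frac4{N_r}\sum_{i\in\mathcal I_r}\|\mathbf x_i\|^4 .
$$

Also $\|(\mathbf I-\hat{\boldsymbol\Sigma}_r)^2\|_2\le1+(\operatorname{tr}\hat{\boldsymbol\Sigma}_r)^2$, since $\hat{\boldsymbol\Sigma}_r$ is positive semidefinite. Multiplying by $N_r/N$ gives $\|\hat{\mathbf C}_r\|_2\le\bar v$ for both methods. Since $1<2\varepsilon/\omega_r$,

$$
\|\hat{\mathbf C}_r-\mathbf C_r\|_2\le\bar v+\|\mathbf C_r\|_2\le|\bar v-\mathbb Ev|+L_1\varepsilon,
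\qquad L_1=\frac{2(\mathbb Ev+\|\mathbf C_r\|_2)}{\omega_r}.
$$

Take $L=\max(L_0,L_1)$. ∎

### S.4 Proof of Theorem 3

Put $\mathbf E=\hat{\mathbf C}-\mathbf C$. In both parts $\mathbb E\|\mathbf z\|^2<\infty$, so the formula for the variance of a sample mean gives, for each slice,

$$
\mathbb E[\varepsilon^2]\le\frac{2\,\mathbb E\|\mathbf z\|^2}{N}+\frac2{N^2}=\mathcal O(N^{-1}).\tag{3}
$$

(a) Here $v$ also has finite variance, and $\mathbb E[(\bar v-\mathbb Ev)^2]=\operatorname{Var}[v]/N$. By (2) and (3), $\mathbb E\|\hat{\mathbf C}_r-\mathbf C_r\|_2^2=\mathcal O(N^{-1})$. The triangle inequality over the $R$ slices gives $\mathbb E\|\mathbf E\|_2^2\le K/N$. Weyl's inequality completes the proof.

(b) By (3) and Markov's inequality, $\varepsilon=\mathcal O_p(N^{-1/2})$, and the indicator in (2) vanishes with probability tending to one. Hence $\|\mathbf E\|_2=\mathcal O_p(N^{-1/2})$.

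Let $\mathbf W$ hold the remaining $m-n$ orthonormal eigenvectors of $\mathbf C$. Write $\mathbf C\mathbf W=\mathbf W\boldsymbol\Lambda$ and $\hat{\mathbf C}\hat{\mathbf A}=\hat{\mathbf A}\hat{\boldsymbol\Lambda}$, where both diagonal matrices are nonnegative. With $\mathbf X=\mathbf W^\top\hat{\mathbf A}$,

$$
\mathbf W^\top\mathbf E\hat{\mathbf A}=\mathbf X\hat{\boldsymbol\Lambda}-\boldsymbol\Lambda\mathbf X.\tag{4}
$$

Take norms, then use Weyl's inequality and $\|\mathbf X\|_2\le1$:

$$
\|\mathbf E\|_2\ge\big(\lambda_n(\hat{\mathbf C})-\lambda_{n+1}(\mathbf C)\big)\|\mathbf X\|_2\ge\Delta_n\|\mathbf X\|_2-\|\mathbf E\|_2 .
$$

Thus $\operatorname{dist}(\mathbf A,\hat{\mathbf A})=\|\mathbf X\|_2\le2\|\mathbf E\|_2/\Delta_n$. ∎

### S.5 Verification of Example 2

Put $\mathbf B_r=\mathbf I-\boldsymbol\Sigma_r$ and $\mathbf w_\pm=(1,\pm1)^\top/\sqrt2$. The first slice is an ellipse on which the input density is constant. Its squared semi-axes are $1/2$ along $\mathbf w_+$ and $1/4$ along $\mathbf w_-$. So $\mathbf B_1$ has eigenvalues $7/8$ and $15/16$ on these vectors.

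Both slice means vanish by symmetry, and therefore $\omega_1\mathbf B_1+\omega_2\mathbf B_2=\mathbf 0$. It follows that $\mathbf B_2\mathbf w_\pm=b_\pm\mathbf w_\pm$ with $b_\pm<0$, and that $\mathbf C=(\omega_1/\omega_2)\mathbf B_1^2$. Thus $\Delta_1>0$, and the leading eigenvector is $\mathbf w_-$.

In the two slices, every coordinate of $\mathbf z$ has finite variance except $\chi\xi_1^2$ in the second. Let $\eta$ be the error of its average. This nonnegative variable has tail $\mathbb P(\chi\xi_1^2>s)=\frac14s^{-3/2}$ for $s\ge1$. For independent variables with such a tail, $N^{1/3}\eta$ converges in law to a nondegenerate stable variable of index $3/2$ (Feller, 1971, Section XVII.5).

Taylor expansion of $F$ gives, with $\mathbf e_1=(1,0)^\top$,

$$
\mathbf E=-\eta\,\big(\mathbf B_2\mathbf e_1\mathbf e_1^\top+\mathbf e_1\mathbf e_1^\top\mathbf B_2\big)+\mathcal O_p(N^{-1/2}).
$$

By the deterministic distance bound in Section S.4, we may choose the sign of $\hat{\mathbf A}$ so that $\hat{\mathbf A}=\mathbf w_-+\mathcal O_p(N^{-1/3})$. Equation (4) becomes

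$$
\big(\lambda_1(\hat{\mathbf C})-\lambda_2(\mathbf C)\big)\,\mathbf w_+^\top\hat{\mathbf A}=-\tfrac12(b_++b_-)\,\eta+\mathcal O_p(N^{-1/2}).
$$

The first factor tends to $\Delta_1$ in probability. Hence $N^{1/3}\operatorname{dist}(\mathbf A,\hat{\mathbf A})$ converges in law to a positive multiple of the absolute value of that stable variable. ∎
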